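# THE BOUNDEDNESS HYPOTHESIS IN AN ITERATIVE ALGORITHM FOR ZEROS OF GENERALIZED PHI-STRONGLY MONOTONE MAPS, WITH APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space and $A:E\to E^*$ a generalized $\Phi$-strongly monotone map with a zero. For bounded $A$ and suitable steps, the iteration $u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n)$ is known to converge strongly. We ask whether boundedness is needed. If $E$ has a weakly sequentially continuous duality map, it is not: convergence holds for all vanishing, non-summable steps below a threshold depending on $A$ and $u_1$. In $L_p[0,1]$, $1<p<\infty$, $p\ne2$, it is needed. There we construct a discontinuous map of this class for which $\|u_n\|\to\infty$ from an open set of starting points, whenever $c/n\le\lambda_n\le c$ for some $c\in(0,1]$. For $\sigma$-finite $\mu$ and $1<p<\infty$, boundedness can therefore be dropped in $L_p(\mu)$ exactly when $p=2$ or $\mu$ is purely atomic. The results are applied to convex minimization.

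*Key words and phrases.* Generalized $\Phi$-strongly monotone map, unbounded map, duality map, mirror descent, strong convergence.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in E$. It is *generalized $\Phi$-strongly monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\Phi(\|x-y\|)\qquad\forall x,y\in E,$$
where $\Phi$ is strictly increasing and $\Phi(0)=0$. It is *bounded* if it takes bounded sets to bounded sets.

When $E$ is uniformly convex and uniformly smooth, the normalized duality map $J:E\to E^*$ is a bijection, and one can look for a zero of $A$ by the iteration
$$u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n),\qquad n\ge1.\tag{1.1}$$
Extending work of Diop *et al.* [11] and Chidume *et al.* [8], Chidume, Romanus and Nnyaba obtained the following result.

**Theorem CRN** ([9, Theorem 3.1]). *Let $E$ be uniformly convex and uniformly smooth, and let $A$ be generalized $\Phi$-strongly monotone and bounded, with $Au^*=0$. If the $\lambda_n$ are small enough, $\sum\lambda_n=\infty$ and $\sum\lambda_n\omega(\lambda_nM)<\infty$, then (1.1) converges strongly to $u^*$.*

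Here $\omega$ is a modulus of continuity of $J^{-1}$ on a bounded set, and $M$ is the supremum of $\|Au\|$ over a ball determined by $u_1$ and $u^*$. No continuity of $A$ is assumed. Boundedness also appears in later work on related schemes (see e.g., [1, 4]). It is a real restriction: the map $Au=(u_k+ku_k^{2k+1})_k$ on $\ell_2$ is strongly monotone and is unbounded on the unit ball. This suggests the following problem.

- In which spaces does (1.1), with all sufficiently small steps, converge for every generalized $\Phi$-strongly monotone map with a zero, bounded or not?

Precisely, say that *boundedness can be dropped in $E$* if, for each such $A$ and each $u_1$, there is $\gamma>0$ such that (1.1) converges to the zero whenever
$$0<\lambda_n\le\gamma,\qquad\lambda_n\to0,\qquad\sum\lambda_n=\infty.\tag{1.2}$$

Two ways around boundedness are classical. One can start near the solution and use local boundedness, as Bruck [7] did in Hilbert space. Or one can divide the step by $\|Au_n\|$, as in normalized subgradient methods (see e.g., Alber, Iusem and Solodov [3]). Neither addresses (1.1) with an arbitrary start and steps fixed in advance, and we know of no earlier answer to the problem.

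In this paper, the problem is solved for the Lebesgue spaces. Theorem 3.1 shows that boundedness can be dropped whenever $E$ has a weakly sequentially continuous duality map. Theorem 3.2 shows that in $L_p[0,1]$, $p\ne2$, a single map can defeat all the step sequences $cn^{-\theta}$, $0<c\le1$, $0\le\theta\le1$, from an open set of starting points.

Three ideas are borrowed. The proof of Theorem 3.1 combines the chain rule with monotonicity, as is done for doubly nonlinear evolution equations (see e.g., [10]). In Theorem 3.2, the use of perturbations in ever new directions comes from counterexamples to Peano's theorem (Godunov [12]). The last step of that proof uses a standard way of building continuous convex functions that are unbounded on a ball (see [5]).

## 2. PRELIMINARIES

From now on $E$ is uniformly convex and uniformly smooth. Thus $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
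$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$

A *gauge* is a continuous strictly increasing bijection $\varphi$ of $[0,\infty)$. Its duality map is $J_\varphi x=\varphi(\|x\|)Jx/\|x\|$, with $J_\varphi0=0$. We say that $E$ *has a weakly sequentially continuous duality map* if some $J_\varphi$ is weakly sequentially continuous. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have one (Browder [6]).

The inverse of $J_\varphi$ is the duality map $J_\psi$ of $E^*$ with gauge $\psi=\varphi^{-1}$. It is weakly sequentially continuous whenever $J_\varphi$ is. Indeed, if $z_n\rightharpoonup z$, then $(J_\psi z_n)$ is bounded and each of its weak subsequential limits $y$ satisfies $J_\varphi y=z$.

**Lemma 2.1** (Alber, [2]). *For $x,u\in E$, $g\in E^*$ and $u^+=J^{-1}(Ju-g)$, one has $\phi(x,u^+)\le\phi(x,u)-2\langle u^+-x,g\rangle$.*

**Lemma 2.2** (Kamimura and Takahashi, [13]). *If $\phi(x,y_n)\to0$, then $y_n\to x$.*

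**Lemma 2.3** (Rockafellar, [14]). *A monotone map defined on all of $E$ is bounded on a neighbourhood of each point.*

**Lemma 2.4** (Xu, [15]). *In $L_p$, $1<p<\infty$, let $r=\max\{2,p\}$ and $J_ru=\|u\|^{r-2}Ju$. There is $k>0$ with $\langle u-v,J_ru-J_rv\rangle\ge k\|u-v\|^r$ for all $u,v$.*

In the next two lemmas, $A:E\to E^*$ is monotone and $u^*\in E$ satisfies
$$\inf\{\langle u-u^*,Au\rangle:\|u-u^*\|\ge\varepsilon\}>0\qquad\forall\varepsilon>0.\tag{2.1}$$
The zero of a generalized $\Phi$-strongly monotone map has this property. Write $W(u)=\phi(u^*,u)$ and $u^+=J^{-1}(Ju-\lambda Au)$, where $\lambda>0$.

**Lemma 2.5.** *For $0<\varepsilon<b$ there are $\kappa,\beta>0$ such that, whenever $\varepsilon\le W(u)\le b$ and $\lambda\|Au\|\le\beta$,*
$$W(u^+)\le W(u)-\kappa\lambda(1+\|Au\|).$$

*Proof.* The set $B=\{\varepsilon\le W\le b\}$ is bounded and lies at positive distance from $u^*$. By Lemma 2.3, $A$ is bounded on a closed ball of radius $\rho>0$ about $u^*$. Monotonicity, applied to $u\in B$ and the points of this ball, gives
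$$\rho\|Au\|\le\langle u-u^*,Au\rangle+C,$$
with $C$ independent of $u$. Together with (2.1), this yields $\kappa>0$ such that $\langle u-u^*,Au\rangle\ge\kappa(1+\|Au\|)$ on $B$. Choose $\beta$ so that $\lambda\|Au\|\le\beta$ forces $\|u^+-u\|\le\kappa/2$, and apply Lemma 2.1. $\square$

**Lemma 2.6.** *There are $b_0,\gamma_0>0$ such that $A$ is bounded on $D=\{W\le b_0\}$ and steps $\lambda\le\gamma_0$ map $D$ into itself. If (1.2) holds with $\gamma=\gamma_0$ and some $u_n$ lies in $D$, then $u_n\to u^*$.*

*Proof.* Lemmas 2.2 and 2.3 give $b_0$. Let $0<\varepsilon\le b_0/2$. By Lemma 2.5 and the uniform continuity of $W\circ J^{-1}$ on bounded sets, there are $\kappa,\gamma(\varepsilon)>0$ such that, for $u\in D$ and $\lambda\le\gamma(\varepsilon)$,
$$W(u^+)\le W(u)-\kappa\lambda\ \text{ if }W(u)\ge\varepsilon,\qquad W(u^+)\le2\varepsilon\ \text{ otherwise}.$$
So $\gamma_0=\gamma(b_0/2)$ gives invariance. For any $\varepsilon$, eventually $\lambda_n\le\gamma(\varepsilon)$. Since $\sum\lambda_n=\infty$, $W(u_n)$ then falls below $\varepsilon$, and afterwards it stays at most $2\varepsilon$. Lemma 2.2 finishes the proof. $\square$

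## 3. MAIN RESULTS

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space with a weakly sequentially continuous duality map. Let $A:E\to E^*$ be generalized $\Phi$-strongly monotone with $Au^*=0$, or more generally monotone and satisfying (2.1). For every compact $K\subset E$ there is $\gamma>0$ such that (1.1) converges strongly to $u^*$ whenever $u_1\in K$ and (1.2) holds.*

*Proof.* Suppose not. By Lemma 2.6, there are $\gamma_i\to0$ and orbits $(u_n^i)_n$, starting in $K$ and with non-summable steps $\lambda_n^i\le\gamma_i$, that never enter $D$. We may assume that $u_1^i$ converges.

**Step 1:** *We stop each orbit at a point where $A$ is large.*

Apply Lemma 2.5 with $\varepsilon=b_0$ and $b>\max\{b_0,\sup_KW\}$. Let $N_i$ be the first $n$ with $\|Au_n^i\|>\gamma_i^{-1/2}$. For large $i$ and $n<N_i$ we have $\lambda_n^i\|Au_n^i\|\le\gamma_i^{1/2}\le\beta$. Hence $W$ decreases up to index $N_i$, and
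$$\sum_{n<N_i}\lambda_n^i(1+\|Au_n^i\|)\le S:=b/\kappa .$$
In particular, $N_i$ is finite.

Define $z^i:[0,S]\to E^*$ by joining $Ju_1^i,\dots,Ju_{N_i}^i$ linearly, spending time $\lambda_n^i(1+\|Au_n^i\|)$ on the $n$th segment, and keeping $z^i$ constant afterwards. Let $\bar u^i(t)$ be the last iterate reached by time $t$. Then $z^i$ is $1$-Lipschitz and
$$\dot z^i=-\alpha^iA\bar u^i\ \text{ a.e.},\qquad0\le\alpha^i\le1,\qquad\|z^i-J\bar u^i\|\le\gamma_i^{1/2}.$$
By reflexivity and a diagonal argument, we may assume that $z^i(t)\rightharpoonup z(t)$ for every $t$, where $z$ is $1$-Lipschitz.

**Step 2:** *We prove that $z^i(S)\to z(S)$ in norm.*

Let $J_\psi:E^*\to E$ be weakly sequentially continuous, and put $\Psi(t)=\int_0^t\psi$, $y^i=J_\psi z^i$ and $y=J_\psi z$. The function $\Psi(\|\cdot\|)$ is $C^1$ with derivative $J_\psi$, so
$$\Psi(\|z^i(S)\|)-\Psi(\|z^i(0)\|)=\int_0^S\langle y,\dot z^i\rangle\,dt+\int_0^S\langle y^i-y,\dot z^i\rangle\,dt.\tag{3.1}$$
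Approximating the continuous function $y$ by step functions, we see that the first integral tends to
$$\int_0^S\langle y,\dot z\rangle\,dt=\Psi(\|z(S)\|)-\Psi(\|z(0)\|).$$

*Claim:* $\limsup_i\langle y^i-y,\dot z^i\rangle\le0$ for almost every $t$.

Fix $t$ and pass to a subsequence that realizes the upper limit and satisfies $\|z^i(t)\|\to a$. If $a=0$, then $y^i\to0=y$ in norm and the claim holds. If $a>0$, put $\theta=\psi(a)/a$ and $x=y/\theta$. Then $\|y^i-\theta\bar u^i\|\to0$ and $y^i\rightharpoonup y$, so $\bar u^i\rightharpoonup x$. By monotonicity,
$$\langle y^i-y,\dot z^i\rangle=-\theta\alpha^i\langle\bar u^i-x,A\bar u^i\rangle+o(1)\le-\theta\alpha^i\langle\bar u^i-x,Ax\rangle+o(1)\to0 .$$
This proves the claim.

The integrands in (3.1) are uniformly bounded, and $z^i(0)\to z(0)$ in norm. Fatou's lemma therefore gives $\limsup\|z^i(S)\|\le\|z(S)\|$. Since $E^*$ is uniformly convex, $z^i(S)\to z(S)$.

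Thus $u_{N_i}^i=J^{-1}z^i(S)$ converges while $\|Au_{N_i}^i\|\to\infty$. This contradicts Lemma 2.3. $\square$

**Theorem 3.2.** *Let $\mu$ be $\sigma$-finite and not purely atomic, and let $E=L_p(\mu)$ with $1<p<\infty$, $p\ne2$. Let $K\subset E\setminus\{0\}$ be nonempty and compact, and put $r=\max\{2,p\}$. There exist a continuous convex function $f:E\to\mathbb R$, a selection $A$ of $\partial f$, an open set $U\supset K$ and $k>0$ such that:*

(a) *$f(0)=0$, $A0=0$, $f(u)\ge k\|u\|^r$ and $\langle u-v,Au-Av\rangle\ge k\|u-v\|^r$ for all $u,v\in E$;*

(b) *if $u_1\in U$, $c\in(0,1]$ and $c/n\le\lambda_n\le c$ for all $n$, then (1.1) satisfies $\|u_n\|\to\infty$.*

The proof first builds a bounded map $A_0$. Along its orbits the norm decreases steadily and serves as a clock. At times $t_j\downarrow0$ on this clock, a tiny perturbation in a new direction is created, and all perturbations are amplified and passed on. As the steps shrink, the orbit acquires a component of fixed size in more and more remote directions. We then make $A$ very large in those directions.

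*Proof.* Let $q=p/(p-1)$. Replacing $f$ by $a^2f(\cdot/a)$ multiplies the orbits by $a$, so we may assume that $2<\|u\|<R$ on $K$. Replacing $f$ by $af$ amounts to multiplying the steps by $a$, so it suffices to prove (b) for all sufficiently small $c$.

**Step 1:** *We construct $A_0$.*

Fix smooth functions $\chi_1,\chi_2,\chi_3:\mathbb R\to[0,1]$ that equal $1$ on $[2,3]$, $[2,10]$, $[7,8]$ and vanish outside $(1,4)$, $(1,11)$, $(6,9)$, respectively. Let $C=4+6\max_i(\|\chi_i'\|_\infty+\|\chi_i''\|_\infty)$. Put
$$t_j=2^{-7j},\quad a_j=t_j^{3p},\quad L_j=2^{-j^2},\quad m_j=t_jL_{j+1},\quad\kappa_j=\frac{m_j}{4L_j}=2^{-9j-3},\quad l_j=\frac{t_jL_j}{40}.$$
Choose $j_0\ge2$ so large that, for all $j\ge j_0$,
$$L_{j-1}\le a_{j-1},\qquad2(8a_{j-1})^{q-1}<\frac{t_j^2}2,\qquad\Big(\frac{a_jt_j}{24L_{j-1}}\Big)^{|q-2|}\ge\kappa_j^{-2}.\tag{3.2}$$
The last inequality is where $p\ne2$ is used. We also require
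$$C\sum_{j\ge j_0}a_j\le\frac1R,\qquad2^{16}\sum_{j\ge j_0}t_j\le\frac12,\qquad\tfrac12\le s^{2-q}\le2\ \text{ for }1-t_{j_0-1}\le s\le1.\tag{3.3}$$
Let $\delta=\frac1{12}\min\{l_{j_0}/3,(l_{j_0}/3)^{q-1}\}$, and choose $\eta\in(0,1/16]$ with $R\eta^{q-1}<\delta$.

Since $JK$ is compact in $L_q(\mu)$, there is an atomless set $\Omega_1$ of small positive measure such that $\|\Pi Ju\|<\eta$ on $K$. Here $\Pi$ is multiplication by $1_{\Omega_1}$. Put
$$U=\{u:2<\|u\|<R,\ \|\Pi Ju\|<\eta\}.$$

Split $\Omega_1$ into infinitely many sets of positive measure, and take a sequence of independent Gaussian variables on each. This identifies $Z=\ell_q(\ell_2)$ isometrically with a subspace of $L_q(\Omega_1)\subset E^*$. We call $w_i\in\ell_2$ the $i$th *block* of $w\in Z$. In $\ell_2$ we use the norm $|\cdot|$, the basis $e_0,e_1,\dots$, coordinates $x^k$, and the projection $Q_k$ onto the closed span of $\{e_i:i>k\}$.

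For $u\in E$, let $v_i=v_i(u)\in\ell_2$ represent the restriction of $u$ to the $i$th block. Then $|v_i|\le\|\Pi u\|$. Differentiating $\|\cdot\|^q/q$ on $Z$ shows that
$$v_i(|w|^{q-2}w)=|w_i|^{q-2}w_i\qquad(w\in Z),\tag{3.4}$$
where the power on the left is taken pointwise.

Write $s=\|u\|$, $\tau=1-s$ and $\chi_{i,j}=\chi_i(\tau/t_j)$. Let $b(j)=j+1$ if $q>2$ and $b(j)=j$ if $q<2$. Put $x_j=Q_j(\kappa_jv_{j+1}-v_j)$. *Stage* $j$ consists of the three functions
$$\begin{aligned}
g_{1,j}&=m_j\big(t_j^2(2\chi_{1,j}-1)-v_{j+1}^{j+1}\big)_+&&\text{(seed)},\\
g_{2,j}&=a_j\big|v_{b(j)}^0-t_j^2\chi_{2,j}\big|&&\text{(pulse)},\\
g_{3,j}&=L_j\big(|x_j|-t_j^2(1-\chi_{3,j})\big)_+&&\text{(transfer)}.
\end{aligned}$$
Define
$$f_0(u)=\frac{s^r}{rR^{r-1}}+3s+\frac{s^2}{2R}+(\|\Pi u\|-\tau)_++\sum_{j\ge j_0}(g_{1,j}+g_{2,j}+g_{3,j}).$$

Each $g_{i,j}$ is the maximum of two branches. Each branch is a convex function of $(v_j,v_{j+1})$ plus a function of $s$ whose first two derivatives are bounded by $Ca_j/3$. Adding $\frac13Ca_j(s+s^2/2)$ makes this function of $s$ convex and nondecreasing on $[0,\infty)$. By (3.3), the term $3s+s^2/(2R)$ supplies all these additions. Hence $f_0-s^r/(rR^{r-1})$ is convex, continuous and nonnegative, and it vanishes at $0$.

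Put $A_00=0$. For $u\ne0$, define $A_0u\in\partial f_0(u)$ by differentiating an active branch of each maximum, using the subgradient $0$ for a norm at $0$. With $z=Ju$ and $0<s\le R$, this gives
$$A_0u=\rho\,\frac zs+\theta\,\frac{\Pi z}{\|\Pi z\|}-G,\qquad\tfrac52\le\rho\le\tfrac{13}2,\quad G\in Z,\quad\|G\|\le\tfrac12.\tag{3.5}$$
Here $\theta=1$ if $\|\Pi u\|>\tau$, and $\theta=0$ otherwise. The second term is omitted if $\Pi z=0$. Stage $j$ contributes the following to $G$:

- The seed contributes $m_je_{j+1}$ or $0$ to block $j+1$.
- The pulse contributes $\pm a_je_0$ to block $b(j)$, with sign opposite to that of $v_{b(j)}^0-t_j^2\chi_{2,j}$ when this is nonzero.
- The transfer contributes $F$ to block $j$ and $-\kappa_jF$ to block $j+1$, where $F=L_jx_j/|x_j|$ or $F=0$.

**Step 2:** *We reduce the orbits of $A_0$ to a recursion in $Z$.*

Consider (1.1) for $A_0$, with $u_1\in U$ and $c/n\le\lambda_n\le c$, and put $z_n=Ju_n$. By (3.5), for small $c$ and $\frac12\le s_n\le R$,
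$$\lambda_n\le\tau_{n+1}-\tau_n\le8\lambda_n.\tag{3.6}$$
Let $n_0$ be the first index with $\tau_n\ge0$, and let $N$ be the last index with $\tau_n\le t_{j_0-1}$. We call $u_1,\dots,u_N$ a *run*.

In Steps 2–5, $o(1)$ denotes a quantity that tends to $0$ with $c$, uniformly over runs and over $n$, when stage, block and coordinate indices are fixed. Each assertion is made for fixed indices and sufficiently small $c$. By (3.6), the steps taken while $\tau$ crosses an interval of length $l$ have sum between $l/8-o(1)$ and $l+o(1)$.

From (3.5),
$$\Pi z_{n+1}=\sigma_n\Pi z_n+\lambda_nG_n,\qquad\sigma_n=1-\frac{\lambda_n\rho_n}{s_n}-\frac{\lambda_n\theta_n}{\|\Pi z_n\|},$$
with the last fraction omitted if $\Pi z_n=0$. If $\sigma_n<0$, then $\|\sigma_n\Pi z_n\|\le c$.

For $n<n_0$ we have $\theta_n=1$, and therefore $\|\Pi z_{n+1}\|\le\max\{\|\Pi z_n\|-\lambda_n/2,\,2c\}$. Also $\sum_{n<n_0}\lambda_n\ge1/8$. Since $\|\Pi u\|=s^{2-q}\|\Pi z\|^{q-1}$, it follows that
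$$\|\Pi u_n\|<\delta\quad(n<n_0),\qquad\|\Pi z_{n_0}\|\le2c.\tag{3.7}$$

From now until the end of Step 5, $n_0\le n\le N$. Define $w(n)\in Z$ by
$$w(n_0)=0,\qquad w(n+1)=\max\{\sigma_n,0\}\,w(n)+\lambda_nG_n.\tag{3.8}$$
By induction, $\|\Pi z_n-w(n)\|\le2c$. We usually suppress $n$. By (3.4) and the uniform continuity of $z\mapsto|z|^{q-2}z$ on bounded sets,
$$v_i=\nu|w_i|^{q-2}w_i+o(1),\qquad\nu=s^{2-q}\in[\tfrac12,2].\tag{3.9}$$

The steps after $n_0$ have sum at most $1$. Adding up the possible contributions to block $i\ge j_0$, we get
$$|Q_0w_i|\le3L_{i-1},\qquad|w_i|\le4a_{i-1}\le1.\tag{3.10}$$
By (3.2) and (3.9), $|v_j|,|v_{j+1}|<t_j^2/2$. This determines the active branches of stage $j$:

- The seed contributes $m_je_{j+1}$ when $\chi_{1,j}=1$, and nothing when $\chi_{1,j}=0$.
- The pulse contributes $+a_je_0$ when $\chi_{2,j}=1$.
- $F=L_jx_j/|x_j|$ when $\chi_{3,j}=1$ and $x_j\ne0$, and $F=0$ when $\chi_{3,j}=0$.

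**Step 3:** *We analyse the pulses.*

Let $\alpha=w_{b(j)}^0$. Only the pulse of stage $j$ contributes to this coordinate. We have $|w_{b(j)}|^{q-2}|\alpha|\ge\min\{|\alpha|,|\alpha|^{q-1}\}$. So by (3.9) there is $\varepsilon=o(1)$ such that $v_{b(j)}^0$ has the sign of $\alpha$ whenever $|\alpha|\ge\varepsilon$. Consequently $\alpha\ge-o(1)$ throughout, and whenever $\chi_{2,j}=0$,
$$|\alpha(n+1)|\le\max\{|\alpha(n)|-\lambda_na_j,\ \varepsilon+ca_j\}.$$
Thus $\alpha=o(1)$ for $\tau\le t_j$, and $|\alpha|\le10a_jt_j+o(1)$ when $\tau$ reaches $11t_j$. The steps between $11t_j$ and $t_{j-1}=128t_j$ have sum greater than $14t_j$. Hence
$$w_{b(j)}^0=o(1)\quad\text{if }\tau\le t_j\text{ or }\tau\ge t_{j-1}.\tag{3.11}$$

Next let $t_j\le\tau\le t_{j-1}$. By (3.11), the stages $i<j$ have so far contributed only $o(1)$ to $w$. The remaining stages have contributed at most $\sum_{i\ge j}4a_i\le8a_j$. So $\|\Pi u\|\le2(8a_j+o(1))^{q-1}<\tau$, and $\theta=0$.

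Applying this to $j_0,\dots,j$ shows that $1-7\lambda_n\le\sigma_n\le1$ whenever $\tau_n\ge t_j$. By (3.3),
$$\text{any product of factors }\sigma_n\text{ over distinct }n<N\text{ with }\tau_n\ge t_j\text{ is at least }\tfrac12.\tag{3.12}$$

Let $I_j=[5t_j,10t_j]$. For $\tau\in I_j$ the pulse has been acting since $2t_j$, so
$$|w_{b(j)}|\ge\tfrac3{16}a_jt_j-o(1)\ge a_jt_j/6.$$
The other one of the blocks $j,j+1$ is either never pulsed or is covered by (3.11) for a neighbouring stage. By (3.10), its norm is at most $4L_{j-1}$.

Put $h_i=|w_i|^{q-2}$ for $i=j,j+1$. If $q<2$ and $w_{j+1}=0$, put $h_{j+1}=(4L_{j-1})^{q-2}$ instead. In both cases $q>2$ and $q<2$, (3.2) gives
$$h_j\le\kappa_j^2h_{j+1},\qquad h_{j+1}\ge h_*>0\qquad(\tau\in I_j),\tag{3.13}$$
where $h_*$ does not depend on $c$ or on the run.

**Step 4:** *We analyse the transfers.*

Put $Y_j=Q_jw_j$.

*Claim:* For each run there is a unit vector $d_j$ such that, for $\tau\le6t_{j-1}$,
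$$Y_j=y\,d_j+o(1),\qquad y:=\langle Y_j,d_j\rangle\ge0,\qquad y\ge l_j/3\ \text{ if }\tau\ge9t_j.\tag{3.14}$$

Write $Y=Y_j$ and $\kappa=\kappa_j$. In this range only the transfer of stage $j$ contributes to $Y$. So $Y=0$ for $\tau\le6t_j$, and for $\tau\ge t_j$,
$$Y(n+1)=\sigma_nY(n)+\lambda_nF_n,$$
with $F_n=0$ unless $6t_j<\tau_n<9t_j$.

Put $P=Q_j(w_{j+1}+\kappa w_j)$. At the first index with $\tau\in I_j$,
$$P=\beta e_{j+1}+Y_{j+1},\qquad m_jt_j/20\le\beta\le4m_jt_j.\tag{3.15}$$
Here $\beta$ is the amount deposited by the seed, and its lower bound uses (3.12). On $I_j$ the two transfer contributions cancel in $P$, and nothing else contributes. Thus $P(n+1)=\sigma_nP(n)$. So $P$ has a fixed direction $d_j$ on $I_j$, and
$$|P|\ge m_jt_j/40=4\kappa l_j.$$
By (3.9) and (3.13), on $I_j$,
$$x_j=\nu(\kappa h_{j+1}P-HY)+o(1),\qquad H=\kappa^2h_{j+1}+h_j\in[\kappa^2h_{j+1},2\kappa^2h_{j+1}].\tag{3.16}$$

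Let $\perp$ denote the component orthogonal to $d_j$. Then $x_j^\perp=-\nu HY^\perp+o(1)$, and $\nu H\ge\kappa^2h_*/2$. So there is $\varepsilon=o(1)$ such that $\langle F,Y^\perp\rangle\le0$ whenever $|Y^\perp|\ge\varepsilon$. In all cases, therefore,
$$|Y^\perp(n+1)|^2\le|Y^\perp(n)|^2+\lambda_n(2L_j\varepsilon+cL_j^2).$$
Summing gives $Y^\perp=o(1)$.

Suppose that $\tau\in I_j$ and $y\le l_j$. By (3.16),
$$\langle x_j,d_j\rangle\ge\tfrac12\nu\kappa h_{j+1}|P|-o(1),\qquad|x_j^\perp|\le h_{j+1}\,o(1).$$
Hence $\langle x_j,d_j\rangle\ge|x_j|/2>0$. It follows that $\langle F,d_j\rangle\ge0$, and that $\langle F,d_j\rangle\ge L_j/2$ if $\chi_{3,j}=1$. If instead $y(n)>l_j$, then $y(n+1)\ge\sigma_nl_j-cL_j>0$. Thus $y\ge0$ throughout.

If $y$ stayed at most $l_j$ while $\tau$ crossed $[7t_j,8t_j]$, then by (3.12) it would reach $L_jt_j/32-o(1)>l_j$. So $y$ exceeds $l_j$ before $\tau$ reaches $9t_j$. At any later index, go back to the last index at which $y>l_j$. Then (3.12) gives $y\ge l_j/2-cL_j\ge l_j/3$. This proves the claim.

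**Step 5:** *We show that the output escapes to remote coordinates.*

Use (3.14) for stage $j+1$ in (3.15), noting that $Y_{j+1}$ is orthogonal to $e_{j+1}$. We obtain
$$|d_j^{\,j+1}|\le\frac{4m_jt_j}{l_{j+1}/3}\le2^{16}t_j,\qquad|d_j^{\,k}|\le|d_{j+1}^{\,k}|+o(1)\quad(k>j+1).$$
Put $d=d_{j_0}$, which is supported on the coordinates beyond $j_0$. By induction and (3.3), for each fixed $k\ge j_0$,
$$|d^{k+1}|\le2^{16}t_k+o(1),\qquad|Q_kd|\ge\tfrac12-o(1).$$

Now take $j=j_0$ in (3.14). Since $|w_{j_0}|^{q-2}|Y^\perp|\le\max\{|Y^\perp|,|Y^\perp|^{q-1}\}$, formula (3.9) gives
$$Q_{j_0}v_{j_0}=\xi d+o(1),\qquad\xi=\nu|w_{j_0}|^{q-2}y\in[0,1],$$
where $\xi=0$ if $w_{j_0}=0$. At $n=N$ we have $\xi\ge\frac12\min\{y,y^{q-1}\}\ge6\delta$.

Define the continuous seminorms $\pi_k(u)=|Q_kv_{j_0}(u)|$. We have proved that, for fixed $k\ge j_0$,
$$\pi_k(u_n)-\pi_{k+1}(u_n)\le2^{16}t_k+o(1)\quad(n_0\le n\le N),\qquad\pi_k(u_N)\ge3\delta-o(1).\tag{3.17}$$

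**Step 6:** *We construct $A$ and prove divergence.*

Let $\delta_k=\delta(1+2^{-k})$. Fix $k_0\ge j_0$ such that $2^{16}t_k<\delta_k-\delta_{k+1}$ for all $k\ge k_0$. By (3.7) and (3.17), there is a strictly decreasing sequence $c_k\to0$, $k\ge k_0$, such that every run with $c\le c_k$ satisfies $\pi_{k_0}(u_N)>\delta_{k_0}$ and
$$\pi_i(u_n)>\delta_i\ \Longrightarrow\ \pi_{i+1}(u_n)>\delta_{i+1}\qquad(n\le N,\ k_0\le i<k).\tag{3.18}$$

Put $n_k=e^{R/c_{k+1}}$. Choose an increasing sequence $M_k>0$ with
$$\frac{c_{k+1}M_k\delta}{n_kR}-R\ge\max\Big\{2R,\sqrt{8(n_k+1)/c_{k+1}}\Big\}.\tag{3.19}$$
Define
$$f=f_0+\sum_{k\ge k_0}M_k(\pi_k-\delta_k)_++\tfrac14(\|\cdot\|^2-R^2)_+^2,$$
$$Au=A_0u+\sum_{k\ge k_0:\ \pi_k(u)>\delta_k}M_k\,d\pi_k(u)+(\|u\|^2-R^2)_+Ju.$$
The $\pi_k$ are $1$-Lipschitz and tend to $0$ pointwise, while $\delta_k>\delta$. So both sums are locally finite. Thus $f$ is continuous and convex, and $A$ is a selection of $\partial f$. The map $A-R^{1-r}J_r$ is a subgradient selection of a convex function, so Lemma 2.4 gives (a). Each of the three terms of $Au$ pairs nonnegatively with $u$.

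Let $u_1\in U$ and $c/n\le\lambda_n\le c$, where $c_{k+1}<c\le c_k$. The orbit of $A$ agrees with the run of $A_0$ up to the first index $m\le N$ at which $\pi_i(u_m)>\delta_i$ for some $i\ge k_0$. By (3.18), we may take $i\ge k$. Hence $\langle u_m,Au_m\rangle\ge M_k\delta$, and so $\|Au_m\|\ge M_k\delta/R$.

By (3.6), $c\log m\le\sum_{n<m}\lambda_n\le R$, so $m\le n_k$. Since $\|u_{m+1}\|\ge\lambda_m\|Au_m\|-R$, (3.19) shows that $n=m+1$ satisfies
$$\|u_n\|\ge2R,\qquad c\|u_n\|^2\ge8n.\tag{3.20}$$
Whenever (3.20) holds, $\|Au_n\|\ge\frac12\|u_n\|^3$, and therefore
$$\|u_{n+1}\|\ge\frac c{2n}\|u_n\|^3-\|u_n\|\ge3\|u_n\|.$$
So (3.20) persists, and $\|u_n\|\to\infty$. This proves (b) for all $c\le c_{k_0}$, as required. $\square$

**Corollary 3.3.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. Boundedness can be dropped in $L_p(\mu)$ if and only if $p=2$ or $\mu$ is purely atomic.*

*Proof.* In these two cases $L_p(\mu)$ is a Hilbert space or is isometric to $\ell_p$ or some $\ell_p^n$, and Theorem 3.1 applies. Otherwise, apply Theorem 3.2 with $\lambda_n=c/n$ and $c\le\min\{\gamma,1\}$. $\square$

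In $L_p$ the modulus $\omega$ can be taken to be a power function, so the steps $c/n$ satisfy both series conditions of Theorem CRN for every finite $M$. Keeping those conditions therefore does not restore convergence.

## 4. APPLICATION TO CONVEX OPTIMIZATION PROBLEMS

For a selection $A$ of $\partial f$, iteration (1.1) is mirror descent with mirror function $\frac12\|\cdot\|^2$. Say that $f$ has a *strong minimum* at $u^*$ if $u^*$ minimizes $f$ and every minimizing sequence converges to $u^*$. The next theorem does not assume that $f$ is differentiable or bounded on bounded sets.

**Theorem 4.1.** *Let $\mu$ be $\sigma$-finite, $1<p<\infty$ and $E=L_p(\mu)$. The following are equivalent.*

(i) *For every continuous convex $f:E\to\mathbb R$ with a strong minimum, every selection $A$ of $\partial f$ and every $u_1\in E$, there is $\gamma>0$ such that (1.1) converges strongly to the minimizer whenever (1.2) holds.*

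(ii) *Either $p=2$ or $\mu$ is purely atomic.*

*Proof.* If $f$ has a strong minimum at $u^*$, then (2.1) follows from $\langle u-u^*,Au\rangle\ge f(u)-f(u^*)$. So (ii) implies (i) by Theorem 3.1. If (ii) fails, the function in Theorem 3.2 has a strong minimum at $0$ and violates (i). $\square$

**Remark 1.** The lower bound on $\lambda_n$ in Theorem 3.2 cannot be replaced by $\sum\lambda_n=\infty$ alone. In any uniformly convex and uniformly smooth space, let $A$ be monotone and satisfy (2.1), and take
$$\lambda_n=\frac{\beta}{n(1+\|Au_n\|)}$$
with $\beta>0$ small. By Lemma 2.5 the orbit enters $D$. It stays there, and $A$ is bounded on $D$. So $\sum\lambda_n=\infty$, and $u_n\to u^*$ by Lemma 2.6. Theorem 3.2 shows that in $L_p[0,1]$, $p\ne2$, scaling down the canonical steps $1/n$ is no substitute for this normalization.

**Remark 2.** The spaces $\ell_p$ and $L_p[0,1]$ have the same moduli of convexity and smoothness. By Corollary 3.3, these moduli do not determine whether boundedness can be dropped.

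**Remark 3.** The threshold $\gamma$ in Theorem 3.1 comes from a compactness argument and is not explicit. The map in Theorem 3.2 is discontinuous, as Theorem CRN permits. We do not decide whether a continuous map can have property (b), and we do not claim that the hypothesis on the duality map in Theorem 3.1 is necessary outside the Lebesgue spaces.
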